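# Parallel Autoregressive Generation of Gaussian Images Takes $\Theta(\log^4 n)$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast autoregressive image generators draw many pixels in each step, independently given the earlier ones. Their accuracy depends on the order of the pixels, but existing theory mostly treats random orders. We determine the optimal number of steps over all orders, including adaptive ones, for the Gaussian free field. This is the standard Gaussian model of the power spectrum of natural images. On an $n\times n$ grid, KL divergence $\delta$ per pixel takes $\Theta(\log^4(1/\delta)+\log^* n)$ steps, for $\delta$ ranging from a small constant to an inverse polynomial in $n$. Constant total error therefore takes $\Theta(\log^4 n)$ steps, and every generator with $O(\log n)$ steps has error at least $n^{2-o(1)}$. The lower bound places no limit on the size of the network. Its proof shows that, at every scale, many pixels must be revealed before distant regions decorrelate. We also show that pooled multi-scale tokens beat every pixel order, and we find the trade-off between steps and memory up to logarithmic factors.

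## 1 Introduction

Autoregressive models are among the leading methods for image synthesis. Drawing an $n\times n$ image one token at a time takes $n^2$ network evaluations, so practical systems draw many tokens per evaluation. Examples include multi-scale pixel models [ROK+17], masked generators [CZJ+22, LTL+24] and next-scale prediction [TJY+24].

Tokens drawn in the same step are independent given the past, so even a perfectly trained network makes an error. Designers reduce this error by choosing the order well. Coarse-to-fine designs spend a constant number of steps on each resolution, which raises our first question.

**Problem 1.1.** Can a well-chosen pixel order generate an image with long-range correlations accurately in $O(\log n)$ steps?

Natural images have a power spectrum close to $1/|\omega|^2$ [Fie87]. The Gaussian Markov field with this spectrum is the Gaussian free field, which is correlated at every scale. We take it as the target, and we allow its local smoothness to vary across the image.

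**Definition 1.2** (Parallel generator, informal version of Definition 3.2). In each of $R$ steps, the generator looks at the pixels drawn so far, selects new pixels, and draws them independently from distributions of its choice. A drawn pixel is never changed. The error is the KL divergence between the target and the output distribution.

To our knowledge, no bound that is tight over all orders was known for approximate generation of such a field.

**Problem 1.3.** How many steps does the best parallel generator need to reach a given error?

We resolve Problem 1.3 for this model up to constant factors. The result gives a negative answer to Problem 1.1.

**Theorem 1.4** (Optimal number of steps, informal version of Theorems 4.6 and 5.2). *Let $t=\ln(1/\delta)$ lie between a large constant and $n^{1/25}$. The least number of steps that achieves error at most $\delta n^2$ is*
$$\Theta\big(t^2\min\{t,\ln n\}^2+\log^* n\big).$$
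*In particular, constant total error takes $\Theta(\log^4 n)$ steps.*

Here $\log^*$ is the iterated logarithm. Of the four logarithms, one counts the scales. Two come from the spacing between pixels drawn together. The last arises because a single pixel has only logarithmically small influence on a two-dimensional field.

### 1.1 Our Contributions

- Our main result is the lower bound in Theorem 1.4. It covers adaptive orders and arbitrary networks, and it holds for every field in our class.
- We match it with one fixed coarse-to-fine order. By comparison, uniformly random orders need $\Omega(\min\{1/\delta,n^2\})$ steps.
- We separate pooled tokens from pixels. A Haar pyramid reaches constant error in $O(\log^3 n)$ steps, which no pixel order can do.
- We show that $R$ steps require $\Omega(n^2/R)$ bits of memory. This is tight up to logarithmic factors for $C\log^4 n\le R\le n$.

### 1.2 Roadmap

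Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats random orders, pooled tokens and memory. Section 7 concludes.

## 2 Related Work

Three lines of research bear on our results.

### 2.1 Parallel Visual Generation

Reed et al. [ROK+17] generate an image in $O(\log n)$ steps by treating groups of pixels as conditionally independent. MaskGIT [CZJ+22] selects tokens by confidence, and [LTL+24] uses random orders with continuous tokens. Besnier et al. [BCH+25] spread each step's tokens across the image to reduce their mutual information. VAR [TJY+24] predicts a pyramid of token maps, while [PMX+26] refines a single grid by decreasing strides. These designs are supported by experiments.

### 2.2 Theory of Parallel Decoding

The error of parallel unmasking is a sum of conditional total correlations. This identity underlies the analyses in [LC25, CCL25, LZ25], whose main rates concern uniformly random orders. For example, the step bounds of [CCL25] scale with the total correlation or the dual total correlation of the target. Both are $\Omega(n^2)$ in our model. For a Markov field on the grid, nested dissection [Geo73] gives exact generation in $O(n)$ steps.

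Anari, Gao and Rubinstein [AGR24] study a different model, in which an algorithm queries the conditional marginals of an unknown distribution and may discard samples. Our lower bound holds for one explicit distribution that the generator knows. Haris and Onak [HO25] bound the memory needed to evaluate attention on worst-case inputs. Our memory bound concerns sampling from a fixed distribution with any architecture.

### 2.3 Screening in Gaussian Fields

Conditioning on coarse measurements can make correlations decay exponentially. This is the basis of localized multiscale methods [MP14, Owh17] and of sparse Cholesky factorization [SSO21]. Schäfer and Owhadi [SO24] combine it with a coloring of each scale. The logarithmic weakness of point measurements in the plane is known from work on pinned fields [BV01].

Our upper bounds adapt these ideas. Our main new ingredient is a converse that applies to every placement and every order of the revealed pixels.

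## 3 Preliminary

Section 3.1 defines the problem. Section 3.2 collects facts about conditional correlations, and Section 3.3 expresses the error through them.

Let $\Lambda=\{1,\dots,n\}^2$ and $N=n^2$. Distances $|x-y|$ on $\mathbb Z^2$ are in the maximum norm. A *box* of side $k$ is a $k\times k$ square of lattice points. We fix $\kappa\ge1$. Positive constants $c,C$, asymptotic notation, and the word "large" depend only on $\kappa$. Unnumbered constants may change from line to line.

### 3.1 The Parallel Generation Problem

**Definition 3.1** (Image model). Give each edge $e=\{x,y\}$ of $\mathbb Z^2$ an arbitrary weight $c_e\in[1,\kappa]$. Put
$$\mathcal E(f,g)=\sum_{e=\{x,y\}}c_e\,(f(x)-f(y))(g(x)-g(y)),\qquad \mathcal E(f)=\mathcal E(f,f).$$
The image $X\in\mathbb R^\Lambda$, extended by zero outside $\Lambda$, has density $p(x)\propto e^{-\mathcal E(x)/2}$.

Unit weights give the Gaussian free field. All our results hold for every choice of weights.

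**Definition 3.2** (Parallel generator). An $R$-step generator starts with $U_1=\Lambda$. In step $r$, it chooses a set $B_r\subseteq U_r$ and a density $q_v$ for each $v\in B_r$. These choices are arbitrary measurable functions of the history. It draws the pixels of $B_r$ independently from these densities and sets $U_{r+1}=U_r\setminus B_r$. We require $U_{R+1}=\emptyset$.

The *error* is $\mathrm{KL}(p\,\|\,q)$, where $q$ is the output density. If the choices also use a random seed, the error is this divergence for a fixed seed, averaged over the seed.

### 3.2 Conditional Correlations

For $U\subseteq\Lambda$, let $G_U$ be the covariance of $X$ given $X_{\Lambda\setminus U}$. It does not depend on the values conditioned on. It is the inverse of $\mathcal E$ on functions supported in $U$. Thus, for $v\in U$, for $f$ supported in $U$, and for any vector $a$,
$$\mathcal E(G_U(\cdot,v),f)=f(v),\qquad a^\top G_Ua=\max_{f\ne0,\ \mathrm{supp}f\subseteq U}\frac{\langle a,f\rangle^2}{\mathcal E(f)}.\tag{1}$$
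In particular, $G_U(v,v)\ge 1/(4\kappa)$, and $G_U\succeq I/(8\kappa)$ on $\mathbb R^U$.

Consider the random walk that chooses edges with probability proportional to their weights. Let $h_U(u,v)$ be the probability that the walk from $u$ visits $v$ before leaving $U$. This is zero unless $u,v\in U$. We use the standard identity $G_U(u,v)=h_U(u,v)G_U(v,v)$ (see [LP16, Chapter 2]). It shows that the conditional correlation of $u,v\in U$ is
$$\rho_U(u,v):=\sqrt{h_U(u,v)\,h_U(v,u)}.$$

**Lemma 3.3** (Basic properties).

1. *Both $h_U$ and $\rho_U$ are nondecreasing in $U$.*
2. *$\rho_U(u,v)\ge\rho_U(u,w)\rho_U(w,v)$.*
3. *Adjacent $u,v\in U$ satisfy $\rho_U(u,v)\ge1/(4\kappa)$.*
4. *If $U$ lies in a box of side $k\ge4\kappa$, then $\rho_U/k\le h_U\le k\rho_U$.*

*Proof.* Parts 1 and 3 follow from the definition, and Part 2 from the strong Markov property. For Part 4, a path of at most $k$ edges joins any $v\in U$ to the outside of the box. So (1) gives $G_U(v,v)\le k$. Now use $h_U(u,v)=\rho_U(u,v)\sqrt{G_U(u,u)/G_U(v,v)}$. ∎

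The next two estimates are specific to the plane.

**Lemma 3.4** (Planar estimates).

1. *For $\ell\ge2$, the function $\chi_{z,\ell}(x)=\min\{1,\ln(1+|x-z|)/\ln(1+\ell)\}$ has $\mathcal E(\chi_{z,\ell})\le C/\ln\ell$.*
2. *If $x,y$ lie in a box $Q$ of side $b\ge2$, then $(f(x)-f(y))^2\le C\ln b\cdot\mathcal E_Q(f)$. Here $\mathcal E_Q$ sums only over edges inside $Q$.*

*Proof.* For Part 1, there are $4(2i+1)$ edges from distance $i$ to distance $i+1$ from $z$. Across each, the function changes by at most $1/((i+1)\ln(1+\ell))$. Sum the squares over $i<\ell$.

Part 2 restates the fact that any two vertices of the $b\times b$ grid have effective resistance $O(\ln b)$ [CRR+96]. ∎

### 3.3 The Cost of a Schedule

**Definition 3.5** (Schedule). A *schedule* is a fixed ordered partition $B_1,\dots,B_R$ of $\Lambda$, with empty parts allowed. Write $U_r=B_r\cup\dots\cup B_R$. The *cost* of the schedule is $\sum_r\mathrm{TC}(B_r,U_r)$, where
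$$\mathrm{TC}(B,U)=-\tfrac12\ln\det\big(\rho_U(u,v)\big)_{u,v\in B}.$$

The quantity $\mathrm{TC}(B,U)$ is the KL divergence between the conditional law of $X_B$ and the product of its marginals.

**Lemma 3.6** (Reduction to schedules). *The least error of an $R$-step generator equals the least cost of an $R$-step schedule.*

*Proof.* Fix the seed, and run the generator's selection rule on the values of $X\sim p$. The event that the first $r-1$ steps select given sets depends only on the values in those sets. Given the history, $X_{U_r}$ is therefore Gaussian with covariance $G_{U_r}$. Let $p_v$ be its marginal at $v\in B_r$. The chain rule gives
$$\mathrm{KL}(p\,\|\,q)=\mathbb E\sum_r\mathrm{TC}(B_r,U_r)+\mathbb E\sum_v\mathrm{KL}(p_v\,\|\,q_v).\tag{2}$$
The first term is an average of costs of schedules. The second is nonnegative and vanishes when $q_v=p_v$. ∎

**Lemma 3.7** (Bounds on one step). *Let $B\subseteq U$.*

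1. *If $B$ contains disjoint pairs with correlations $\rho_1,\rho_2,\dots$, then $\mathrm{TC}(B,U)\ge-\frac12\sum_i\ln(1-\rho_i^2)\ge\frac12\sum_i\rho_i^2$.*
2. *If $\sum_{v\in B\setminus\{u\}}|\rho_U(u,v)|\le\eta\le\frac12$ for all $u\in B$, then $\mathrm{TC}(B,U)\le\eta^2|B|/2$.*
3. *If $G_U(v,v)\le\sigma^2$ for all $v\in B$, then $\mathrm{TC}(B,U)\le\frac12|B|\ln(8\kappa\sigma^2)$.*

*Proof.* Part 1 is Fischer's determinant inequality. For Part 2, the off-diagonal part of the correlation matrix has eigenvalues $\mu_i\in[-\eta,\eta]$ that sum to zero, and $-\ln(1+\mu_i)\le-\mu_i+\mu_i^2$. Part 3 follows from $G_U\succeq I/(8\kappa)$. ∎

## 4 Accurate Generation in $o(\log^4 n)$ Steps is Impossible

Section 4.1 bounds the variation of the logarithm of a hitting probability. Section 4.2 deduces that a few revealed pixels cannot decorrelate a box. Sections 4.3 and 4.4 apply this to a schedule, first at one scale and then at many. Section 4.5 proves the lower bound.

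### 4.1 A Logarithmic Gradient Estimate

We use a discrete form of Moser's estimate for positive supersolutions [Mos61].

**Lemma 4.1.** *Let $o\in U$ and $h=h_U(\cdot,o)$, and let $U^o$ be the connected component of $o$ in $U$. For every $\phi$ supported in $U$,*
$$\sum_{\{x,y\}}(\ln h(x)-\ln h(y))^2\le\mathcal E(\phi),$$
*where the sum is over the edges inside $U^o$ with $\phi(x)=\phi(y)=1$.*

*Proof.* The function $h$ is positive on $U^o$ and zero elsewhere. Restricting $\phi$ to $U^o$ does not increase its energy, so assume that it is supported there. Put $g=\phi^2/h$ on $U^o$ and $g=0$ elsewhere. By (1), $\mathcal E(h,g)=g(o)/G_U(o,o)\ge0$.

Expanding each edge gives
$$\mathcal E(\phi)-\mathcal E(h,g)=\sum_{e=\{x,y\}\subseteq U^o}c_e\,h(x)h(y)\Big(\frac{\phi(x)}{h(x)}-\frac{\phi(y)}{h(y)}\Big)^2,$$
since edges leaving $U^o$ contribute zero. Suppose $\phi(x)=\phi(y)=1$, and put $\Delta=\ln h(x)-\ln h(y)$. The term for this edge is $4c_e\sinh^2(\Delta/2)\ge\Delta^2$. ∎

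### 4.2 Hardness of Screening

**Lemma 4.2** (Few pixels cannot screen a box). *There is a constant $C_1\ge2$ with the following property. Let $Q\subseteq\Lambda$ be a box whose side $k$ is a large power of $4$. Let $A\subseteq Q$ have size $m\le k^{1/4}$. Then there are $o\in Q\setminus A$ and $W\subseteq Q$ with $|W|\ge k^2/32$ such that*
$$\rho_{Q\setminus A}(w,o)\ge\exp\Big(-C_1\big(\ln k+\sqrt{m/\ln k}\,\big)\Big)\qquad\text{for all }w\in W.$$

*Proof.* **Nested boxes.** The *core* of a box is the concentric box of half the side. Set $Q_0=Q$. Split the core of $Q_j$ into four equal boxes, and let $Q_{j+1}$ be one with the fewest points of $A$. Then $Q_j$ has side $k_j=k/4^j$ and contains $m_j\le m/4^j$ points of $A$. For $J=\log_4k$, the box $Q_J$ is a single pixel $o\notin A$.

**Clean lines.** Put $\ell=k^{1/4}$ and fix $j<J$. Call a row or column *$j$-clean* if its distance from every point of $A\cap Q_j$ exceeds $\ell$. The number of rows that are not $j$-clean is at most
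$$(2\ell+1)m_j\le 3k_j/\sqrt k\le k_j/16,$$
and the same holds for columns. So at least $k_j/4$ clean rows and $k_j/4$ clean columns meet the core of $Q_j$.

Let $\Gamma_j$ be the set of pixels of this core that lie on a $j$-clean row or a $j$-clean column. Let $W_j$ be the set of those that lie on both. The set $\Gamma_j$ is connected and avoids $A$.

A $j$-clean line is also $(j+1)$-clean, and the core of $Q_{j+1}$ has side $k_j/8$. Hence, for $j\le J-2$,
$$|W_j\cap W_{j+1}|\ge(k_j/16)^2\ge\tfrac1{64}\max\{|W_j|,|W_{j+1}|\}.\tag{3}$$
The set $W_{J-1}$ is a $2\times2$ box containing $o$. It follows that every $\Gamma_j$ lies in the component of $o$ in $Q\setminus A$. Thus $g=\ln h_{Q\setminus A}(\cdot,o)$ is finite on each $\Gamma_j$, and $g(o)=0$.

**Variation within one box.** Define
$$\psi(x)=\max\{0,\,1-4\,\mathrm{dist}(x,\text{core of }Q_j)/k_j\}.$$
This function vanishes outside $Q_j$ and has energy at most $C$. Let $\phi$ be the pointwise minimum of $\psi$ and the functions $\chi_{z,\ell}$ for $z\in A\cap Q_j$. Then $\phi$ is supported in $Q\setminus A$ and equals $1$ on $\Gamma_j$.

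The energy of a minimum is at most the sum of the energies. By Lemmas 3.4 and 4.1,
$$F_j:=\sum_{\text{edges }\{x,y\}\subseteq\Gamma_j}(g(x)-g(y))^2\le C(1+m_j/\ln k).$$

Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $g$ on $W_j$. Join two independent uniform points $w,w'\in W_j$ along the row of $w$ and the column of $w'$. By Cauchy–Schwarz, $(g(w)-g(w'))^2$ is at most $k_j$ times the contribution of these two lines to $F_j$. Each line is chosen with probability at most $4/k_j$. Therefore $\sigma_j^2\le2F_j$.

**Chaining the boxes.** The mean of $g$ on any subset containing at least $1/64$ of $W_j$ is within $8\sigma_j$ of $\mu_j$. By (3), $|\mu_j-\mu_{j+1}|\le8(\sigma_j+\sigma_{j+1})$. Taking the subset $\{o\}$ gives $|\mu_{J-1}|\le8\sigma_{J-1}$. Hence
$$|\mu_0|+2\sigma_0\le C\sum_{j<J}\big(1+2^{-j}\sqrt{m/\ln k}\,\big)\le C\big(\ln k+\sqrt{m/\ln k}\,\big).$$

Let $W=\{w\in W_0:g(w)\ge\mu_0-2\sigma_0\}$. Chebyshev's inequality gives $|W|\ge|W_0|/2\ge k^2/32$. Finally, $\rho_{Q\setminus A}\ge h_{Q\setminus A}/k$ by Lemma 3.3. ∎

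### 4.3 The Single-Scale Bound

Fix a schedule and a parameter $s>0$, and put $C_2=8C_1$.

**Definition 4.3** (Seeing a pixel). A pixel $w$ *sees* a pixel $u\in B_r$ if $\rho_{U_r}(w,u)\ge e^{-s}$.

The set of pixels seen by $w$ is analogous to a hub label for shortest paths [CHKZ03]. A schedule eventually reveals the whole box, so Lemma 4.2 does not apply to it directly. The next proof shows that only the widely seen pixels matter.

**Lemma 4.4.** *Let $Q\subseteq\Lambda$ be a box whose side $k$ is a large power of $4$. Suppose $s\ge C_2\ln k$ and $s^2\ln k\le k^{1/4}$. Then at least $C_2^{-2}s^2\ln k$ pixels of $Q$ are each seen by at least $k^2/32$ pixels of $Q$.*

*Proof.* Let $A$ be the set of these pixels, and suppose $|A|<C_2^{-2}s^2\ln k$. Lemma 4.2 gives $o$ and $W$ with $\rho_{Q\setminus A}(w,o)\ge e^{-s/4}$ for all $w\in W$. Since $C_2\ge16$, we also have $e^{s/4}\ge2k^3$.

Put $V_r=U_r\cap(Q\setminus A)$. Let $r$ be the first step in which some $u\in B_r$ satisfies
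$$h_{V_r}(o,u)\ge e^{-s/2}.$$
Such a step exists, because $o$ itself is drawn eventually. Note that $u\in Q\setminus A$.

Run the walk from $o$ until it leaves $Q\setminus A$. Suppose that, before leaving, it visits a pixel drawn before step $r$. Let $z\in B_{r'}$ be the first such pixel. The walk then reaches $z$ inside $V_{r'}$. For a given $z$, this has probability at most $h_{V_{r'}}(o,z)<e^{-s/2}$, by the choice of $r$.

A union bound over $z$ and Lemma 3.3 give, for every $w\in W$,
$$h_{V_r}(o,w)\ge h_{Q\setminus A}(o,w)-k^2e^{-s/2}\ge\frac{e^{-s/4}}{k}-k^2e^{-s/2}\ge\frac{e^{-s/4}}{2k}.$$
Applying Lemma 3.3 again,
$$\rho_{U_r}(w,u)\ge\rho_{V_r}(w,o)\,\rho_{V_r}(o,u)\ge\frac{e^{-s/4}}{2k^2}\cdot\frac{e^{-s/2}}{k}\ge e^{-s}.$$
So every pixel of $W$ sees $u$. This puts $u$ in $A$, a contradiction. ∎

### 4.4 The Multi-Scale Bound

**Lemma 4.5.** *There is a constant $c_1>0$ with the following property. Let $Q\subseteq\Lambda$ be a box whose side $K$ is a large power of $4$. Suppose $s\ge C_2\ln K$ and $s^2\ln K\le K^{1/8}$. If $R<c_1s^2\ln^2K$, then some step $r$ draws distinct $u,v\in Q$ with $\rho_{U_r}(u,v)\ge e^{-2s}$.*

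*Proof.* For each $k=K/16^i$ with $i\ge0$ and $k\ge\sqrt K$, tile $Q$ by boxes of side $k$. Lemma 4.4 applies to every tile.

At most $(k/8+1)^2\le k^2/50$ pixels lie within distance $k/16$ of a given pixel. So each pixel supplied by Lemma 4.4 is seen by at least $k^2/100$ pixels at a distance in $(k/16,k]$. Summing over tiles gives at least $cK^2s^2\ln K$ pairs $(w,u)\in Q^2$ in this range of distances such that $w$ sees $u$.

There are at least $c\ln K$ values of $k$, and their ranges are disjoint. Some $w\in Q$ therefore sees at least $c_1s^2\ln^2K>R$ pixels of $Q$. Two of them belong to the same step, and Part 2 of Lemma 3.3 finishes the proof. ∎

### 4.5 Step Lower Bound Result

**Theorem 4.6** (Formal version of the lower bound in Theorem 1.4). *Let $t=\ln(1/\delta)$ be large, with $t\le n^{1/25}$. Every generator with error at most $\delta N$ has*
$$R\ge c\,\big(t^2\min\{t,\ln n\}^2+\log^*n\big).$$

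For the first term, we find a correlated pair in each of many disjoint boxes. For the second, we show that the density of revealed pixels cannot grow too quickly in one step.

*Proof.* By Lemma 3.6, there is an $R$-step schedule of cost at most $\delta N$. It suffices to prove the two terms separately.

**The first term.** Put $s=t/8$. Let $K$ be the largest power of $4$ not exceeding $\min\{n,e^{s/C_2}\}$. Then
$$C_2\ln K\le s,\qquad \ln K\ge c\min\{t,\ln n\},\qquad K\ge s^{24}.$$
The last inequality uses $n\ge t^{25}$ and the fact that $t$ is large. It gives $s^2\ln K\le s^3\le K^{1/8}$.

Suppose $R<c_1s^2\ln^2K$. The grid contains at least $N/(4K^2)$ disjoint boxes of side $K$, and Lemma 4.5 gives a pair in each. By Lemma 3.7, the cost is at least
$$\frac{N}{8K^2}e^{-4s}\ge\frac N8e^{-5s}>Ne^{-8s}=\delta N.$$
This contradiction proves the first term.

**The second term.** Let $y_R$ be a large constant integer, and define $y_{r-1}=\lceil\exp(\exp(y_r^2))\rceil$. If $y_0>n$, then $\log^*n=O(R)$ and we are done. So assume $y_0\le n$.

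Let $r$ be the first step after which more than $N/y_r$ pixels have been drawn. Write $y=y_r$, $Y=y_{r-1}$ and $\ell=Y^{1/4}$. At most $N/Y$ pixels were drawn before step $r$.

Call a pixel *deep* if its distance from $\mathbb Z^2\setminus U_r$ exceeds $\ell$. The number of pixels that are not deep is at most
$$(2\ell+1)^2N/Y+4n\ell\le N/(2y).$$
So $B_r$ contains at least $N/(2y)$ deep pixels. Cover $\Lambda$ by at most $4N/y^2$ disjoint boxes of side $y$, and pair up these pixels within each box. This gives at least $N/(8y)$ disjoint pairs.

Consider one pair $u,v$. They are joined by a path of at most $2y$ edges, so by (1) the conditional variance of $X_u-X_v$ is at most $2y$. Testing (1) with $1-\chi_{u,\ell}$ gives $G_{U_r}(u,u)\ge c\ln Y$.

The least conditional variance of $X_u-aX_v$ over $a\in\mathbb R$ is $(1-\rho_{U_r}(u,v)^2)G_{U_r}(u,u)$. Hence
$$1-\rho_{U_r}(u,v)^2\le\frac{Cy}{\ln Y}\le e^{-y^2/2}.$$
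By Lemma 3.7, the cost is at least $\frac N{8y}\cdot\frac{y^2}4>N$, a contradiction. ∎

Take $t$ to be a sufficiently large multiple of $(\ln n)^{1/4}$. The theorem then shows that any generator with $O(\log n)$ steps has error at least $N\exp(-O(\log^{1/4}n))=n^{2-o(1)}$. This answers Problem 1.1.

## 5 A Coarse-to-Fine Order is Optimal

Section 5.1 shows that a revealed sublattice makes correlations decay exponentially. Section 5.2 builds the schedule. Write $\Lambda_j=\Lambda\cap2^j\mathbb Z^2$ and $\xi_j=2^j\sqrt j$.

### 5.1 Screening by a Sublattice

The following proof uses Agmon's method of exponential weights [Agm82].

**Lemma 5.1.** *Let $j,D\ge1$ be integers, and let $u,v\in U$ satisfy $|u-v|\ge D$. Suppose $U$ contains no point of $2^j\mathbb Z^2$ within distance $D$ of $u$. Then, for constants $C_3,c_2>0$,*
$$\rho_U(u,v)\le C_3\,\xi_j^2\,e^{-c_2D/\xi_j}.$$

*Proof.* Let $V=\{x\in U:|x-u|\le D\}$. Tile $\mathbb Z^2$ by boxes of side $2^j$. A function $g$ supported in $V$ vanishes somewhere in each tile. Part 2 of Lemma 3.4 therefore gives
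$$\|g\|_2^2\le C\xi_j^2\,\mathcal E(g).\tag{4}$$

Put $f=G_V(\cdot,u)\ge0$ and $w(x)=e^{\alpha|x-u|}$, where $0<\alpha\le1$. On every edge, $(w(x)-w(y))^2\le2\alpha^2w(x)w(y)$. Expanding the energy and using (1),
$$\mathcal E(wf)=\mathcal E(f,w^2f)+\sum_{e=\{x,y\}}c_ef(x)f(y)(w(x)-w(y))^2\le f(u)+4\kappa\alpha^2\|wf\|_2^2.$$
Take $\alpha=c/\xi_j$ with $c$ small. Since $f(u)\le\|wf\|_2$, inequality (4) yields $\|wf\|_2\le C\xi_j^2$. Thus $f(z)\le C\xi_j^2e^{-\alpha D}$ whenever $|z-u|=D$.

A walk from $u$ to $v$ inside $U$ must reach one of these $8D$ points while staying in $V$. Also $h_V(u,z)\le4\kappa f(z)$. Therefore
$$\rho_U(u,v)^2\le h_U(u,v)\le CD\xi_j^2e^{-\alpha D}\le C\xi_j^3e^{-\alpha D/2}.\qquad∎$$

### 5.2 Step Upper Bound Result

**Theorem 5.2** (Formal version of the upper bound in Theorem 1.4). *Let $n\ge2$, and let $t=\ln(1/\delta)$ be large. There is a schedule with cost at most $\delta N$ and*
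$$R\le C\big(t^2\min\{t,\ln n\}^2+\log^*n\big).$$
*The schedule depends only on $n$, $\delta$ and $\kappa$.*

*Proof.* Put $J=\min\{\lceil t\rceil,\lfloor\log_2n\rfloor+1\}$.

**The coarsest lattice.** Let $J_0=J$ and $J_{i+1}=2^{J_i}$. Let $I$ be the first index with $2^{J_I}>n$, so that $\Lambda_{J_I}=\emptyset$. For $i=I-1,\dots,0$, draw $\Lambda_{J_i}\setminus\Lambda_{J_{i+1}}$ in one step. This reveals $\Lambda_J$ in $O(\log^*n)$ steps.

If $I=0$, there is no cost. Otherwise $J=\lceil t\rceil$. The step with index $i$ draws at most $N4^{-J_i}$ pixels. By (1) and Part 2 of Lemma 3.4, their conditional variances are at most $CJ_{i+1}=C2^{J_i}$. By Lemma 3.7, these steps cost at most
$$CN\sum_iJ_i4^{-J_i}\le CNt4^{-t}\le\delta N/2.$$

**Refinement.** For $1\le j\le J$, put $a_j=\lceil C_4t\sqrt j\,\rceil$ and $D_j=a_j2^{j-1}$. We have $\xi_j\le e^t$ and $D_j/\xi_j\ge C_4t/2$. So we can fix $C_4$ such that
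$$\sum_{i\ge1}8i\,C_3\,\xi_j^2\,e^{-c_2iD_j/\xi_j}\le e^{-t}.\tag{5}$$

For $j=J,\dots,1$, split $\Lambda_{j-1}\setminus\Lambda_j$ into residue classes modulo $D_j\mathbb Z^2$, and draw one class per step. There are at most $a_j^2$ classes. This stage therefore takes $O(t^2J^2)$ steps in total.

Within a class, all distances are multiples of $D_j$, and at most $8i$ pixels are at distance $iD_j$ from a given pixel. All of $\Lambda_j$ is already revealed, so Lemma 5.1 applies with $D=iD_j$. By (5), Part 2 of Lemma 3.7 holds with $\eta=e^{-t}$. The refinement costs at most $Ne^{-2t}/2\le\delta N/2$. ∎

## 6 Random Orders, Pooled Tokens and Memory

We now compare the optimal pixel order with two alternatives, and then limit the generator's memory.

### 6.1 Random Orders

**Proposition 6.1.** *Cut a uniformly random ordering of $\Lambda$ into $R\le N/2$ consecutive parts of prescribed sizes. Every generator that follows this schedule has error at least $cN/R$.*

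*Proof.* Fix at least $N/4$ disjoint pairs of adjacent pixels. If the parts have sizes $b_r$, a given pair falls in one part with probability
$$\frac{\sum_rb_r(b_r-1)}{N(N-1)}\ge\frac{N/R-1}{N-1}\ge\frac1{2R}.$$
By Lemmas 3.3 and 3.7, each such pair contributes at least $1/(32\kappa^2)$ to the cost. Now apply (2). ∎

### 6.2 Pooled Tokens

Let $n$ be a power of $2$. The *Haar tokens* are the coefficients of $X$ in the orthonormal Haar basis. One token gives the global mean. Each dyadic square of side at least $2$ has three tokens, which give the differences among its quadrant means. We define generators for these tokens as in Definition 3.2.

The next result adapts the localization argument of [MP14, Owh17] and the coloring of [SO24]. Together with Theorem 4.6, it separates pooled tokens from all pixel orders.

**Proposition 6.2.** *For large $n$, the Haar tokens can be generated with error at most $1$ in $O(\log^3n)$ steps.*

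*Proof.* Draw the global mean first, and then treat the sides $b=n,n/2,\dots,2$ in turn. For each $b$, group the tokens by their type and by the position of their square modulo $a=\lceil C\ln n\rceil$ in the grid of $b$-squares. Draw one group per step from the true conditional marginals. This takes at most $1+3a^2\log_2n$ steps.

Fix a step at side $b$ and a Haar function $\psi$ drawn in it. Let $\mathcal V\subseteq\mathbb R^\Lambda$ be the orthogonal complement of the Haar functions already drawn. Let $f\in\mathcal V$ satisfy $\mathcal E(f,g)=\langle\psi,g\rangle$ for all $g\in\mathcal V$. The conditional covariance of the tokens $\psi$ and $\psi'$ is $\langle\psi',f\rangle$.

The function $f$ has mean zero on each $b$-square $Q$. The Poincaré inequality gives
$$\sum_{x\in Q}f(x)^2\le Cb^2\,\mathcal E_Q(f).\tag{6}$$
In particular, $\mathcal E(f)=\langle\psi,f\rangle\le Cb^2$.

Let *ring $i$* consist of the $b$-squares at distance $i$ from the square of $\psi$, measured in the grid of squares. Let $T_i$ be the energy of $f$ on the edges that touch none of the rings $0,\dots,i$. Put $T_{-1}=\mathcal E(f)$.

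For $i\ge0$, let $\chi(x)=\min\{1,\mathrm{dist}(x,\text{rings }0,\dots,i)/b\}$. On each quadrant of each square in ring $i+1$, subtract from $\chi f$ its mean there times a tent function. Choose the tent to be supported in that quadrant, with mean $1$ and energy $O(1)$. Call the result $g$.

Beyond ring $i+1$, we have $g=f$. On every other square, all quadrant means of $g$ vanish. Hence $g\in\mathcal V$ and $\mathcal E(f,g)=\langle\psi,g\rangle=0$.

The function $g$ vanishes on rings $0,\dots,i$. By (6), its energy on the edges touching ring $i+1$ is at most $C$ times that of $f$ on the same edges. Cauchy–Schwarz now gives
$$T_{i+1}\le C\,(T_{i-1}-T_{i+1}),\qquad\text{so}\qquad T_i\le Cb^2e^{-ci}.$$

Any other token $\psi'$ of this step lies in ring $a$ or beyond. By (6), $|\langle\psi',f\rangle|\le Cn^2e^{-ca}$. The conditional variances of undrawn tokens are at least $1/(8\kappa)$. So, for a suitable constant in $a$, all correlations within a step have absolute value at most $n^{-4}$.

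Identity (2) and Part 2 of Lemma 3.7 hold for any nondegenerate Gaussian vector. With $\eta=n^{-2}$, they bound the error by $Nn^{-4}/2\le1$. ∎

### 6.3 The Trade-off Between Steps and Memory

A pixel generator *uses $S$ bits* if it carries only an $S$-bit state from one step to the next. Its choices in a step depend on the step number and the state. The next state may also depend on the pixels just drawn. Earlier output cannot be reread, and computation within a step is free.

**Theorem 6.3.** *Let $n$ be large.*

1. *There is a constant $\delta_0>0$ such that every $R$-step generator with $S$ bits and error at most $\delta_0N$ has $RS\ge cN$.*
2. *For $C\ln^4n\le R\le n$, some $R$-step generator has error at most $1$ and uses $O(N\ln^5n/R)$ bits.*

Part 1 is a common-information argument in the style of [Wyn75, Aus20]. Part 2 sweeps the coarse-to-fine schedule down the image.

*Proof.* **Part 1.** Fix the seed. Let $Z$ be the sequence of states obtained by running the generator on $X\sim p$. Its entropy satisfies $H(Z)\le RS\ln2$, and it determines the density used for each pixel. Writing $\mathrm{Ent}$ for differential entropy, we get
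$$\mathrm{KL}(p\,\|\,q)\ge\sum_v\mathrm{Ent}(X_v\mid Z)-\mathrm{Ent}(X).$$

Choose at least $N/12$ disjoint horizontal pairs of adjacent pixels, with no edge joining two different pairs. Let $X'$ hold the values at their left ends, $X''$ those at their right ends, and $Y$ all other values. Then
$$\sum_v\mathrm{Ent}(X_v\mid Z)\ge\mathrm{Ent}(Y,X'\mid Z)+\mathrm{Ent}(X''\mid Y,Z)\ge\mathrm{Ent}(Y,X')+\mathrm{Ent}(X''\mid Y)-2H(Z).$$
So the error is at least $I(X';X''\mid Y)-2RS\ln2$.

Given $Y$, the pairs are independent, and each has correlation at least $1/(4\kappa)$. Hence $I(X';X''\mid Y)\ge N/(384\kappa^2)$. Taking $\delta_0=1/(768\kappa^2)$ proves Part 1.

**Part 2.** Use the notation of Theorem 5.2 with $t=4\ln n$, so that $\Lambda_J=\emptyset$. Put
$$R_0=\sum_ja_j^2=O(\ln^4n),\qquad P=\lfloor R/R_0\rfloor,\qquad H=\lceil n/P\rceil.$$
Also put $E_0=0$ and $E_j=D_1+\dots+D_j\le a_j2^j$.

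Make $P$ passes through the refinement schedule. In pass $i$, at level $j$, draw only the undrawn pixels of $\Lambda_{j-1}\setminus\Lambda_j$ whose row is at most $iH+E_{j-1}$. This completes the image in at most $R$ steps.

When such a pixel is drawn, $\Lambda_j$ is revealed through row $iH+E_j$. So Lemma 5.1 applies with $D=D_j$. By (5), pixels in the same step have correlation at most $n^{-4}$. By Lemma 3.7, the cost is at most $1/2$.

The conditional mean of an undrawn pixel is the expected value of $X$ at the point where the walk from that pixel leaves the undrawn set. During pass $i$, all rows through $(i-1)H$ are complete. It is therefore enough to store the drawn pixels from row $(i-1)H$ onward. Their positions are fixed, and their number is at most
$$n(H+1)+\sum_{j=1}^{J}\frac n{2^j}(a_j+1)=O(nH+n\ln n).$$

Clip each stored value to $[-n,n]$ and round it to a multiple of $n^{-2}$. This takes $O(\ln n)$ bits per value, and $O(N\ln^5n/R)$ bits in total. Draw each pixel from the Gaussian with the true conditional variance and the mean computed from the stored values.

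Under $p$, each pixel has variance at most $n$, so each stored value has mean squared error at most $2n^{-4}$. Each conditional mean is an average of such values and zeros, so it obeys the same bound. Conditional variances are at least $1/(4\kappa)$. The second term of (2) is therefore at most $4\kappa Nn^{-4}\le1/2$. ∎

## 7 Conclusion

We determined the number of parallel steps needed to generate the two-dimensional Gaussian free field and its weighted variants. Constant total error takes $\Theta(\log^4 n)$ steps, a fixed coarse-to-fine order attains this bound, and adaptive orders cannot improve it. Pooled tokens save at least a logarithmic factor. For up to $n$ steps, the optimal product of steps and memory is $n^2$ up to logarithmic factors.

The step lower bound concerns a Gaussian target and generators that never revise a pixel. For randomized orders, it bounds the error averaged over the seed, and not the divergence of the mixture over seeds. Non-Gaussian fields and the optimal number of steps for Haar tokens remain open.
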